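# A FOURTH-ROOT LAW FOR MINIMUM VARIANCE ASSET ALLOCATION WITH PRICE-DEPENDENT TIME VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yu, Rubio and McKay showed that a shrinkage version of the time variation adjusted realized covariance (TVARCV) estimator makes portfolio risk insensitive to a deterministic intraday volatility pattern. We determine how much of this robustness any method can keep when volatility reacts to prices. Prices are driftless diffusions with a common scalar volatility, the integrated variance per sampling interval varies within a factor $K$, and the ratio of assets to samples tends to $c\in(0,1)$. Performance is the limiting ratio of realized to minimum variance, in the worst case over volatilities and over covariance matrices of bounded spectral norm. For fixed $c$, the best possible ratio has order $K^{1/4}$, up to a factor $\log\log K$. That factor disappears when the integrated variance has the same conditional law in every interval. Shrinkage TVARCV and shrinkage realized covariance both have ratio at least of order $K^{1/2}$, however they are tuned. Adding one hedge to the TVARCV portfolio attains the exponent $1/4$. Finally, when $cK\log^2K$ is small, the optimal excess risk has order $cK$, which the unadjusted realized covariance already achieves.

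## 1. INTRODUCTION

The global minimum variance portfolio (GMVP) is the Markowitz allocation [1] that requires only a covariance matrix. When the number of assets $M$ is comparable to the number of samples $N$, estimation error raises its realized variance by a factor that random matrix theory can compute [2, 3]. For independent Gaussian returns and $M/N\to c<1$, the sample portfolio has factor $1/(1-c)$. This is also the minimax factor in the equivalent unrestricted regression problem [4].

Intraday returns have unequal variances, which makes the realized covariance (RCV) less accurate. Zheng and Li [5] introduced the TVARCV estimator, which normalizes each return by its length, and proved that its limiting spectral distribution is unaffected by a scalar volatility. Yu, Rubio and McKay [6] combined it with shrinkage. They obtained a deterministic equivalent and a consistent estimator of the portfolio risk, neither of which depends on the volatility pattern. Later work developed Tyler-type portfolios [7], nonlinear shrinkage of normalized returns [8], and high frequency portfolios under sparsity [9].

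The spectral theorem of [5] allows volatility to depend on prices, whereas the coefficients in [6] are deterministic. A spectral distribution ignores a change in one direction, but a portfolio does not. Recent results do not cover this case. In [10] the scale may depend on a latent Gaussian vector, but normalization then cancels it exactly. The portfolio bounds of [11] exclude feedback from returns to volatility. Endogenous sampling is known to change the limit law of univariate realized variance [12], and optional stopping is known to bias normalized sums [13]. We know of no minimax portfolio result under such feedback with $M$ proportional to $N$.

We show that feedback with variance range $K$ costs every method a factor of order at least $K^{1/4}$ in the worst case, and costs the method of [6] at least $K^{1/2}$. We then construct a portfolio that attains the exponent $1/4$ and is asymptotically never worse than that of [6] computed on $N-o(N)$ returns. We also find the sample size exponents needed for bounded and for vanishing excess risk. The lower bounds use volatility that reacts within a sampling interval, so they make no claim about slowly varying volatility.

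## 2. MODEL AND PROBLEM FORMULATION

We assume the following.

**(A1)** $M,N\to\infty$ with $M/N\to c\in(0,1)$.

**(A2)** $\Sigma$ is nonrandom and positive definite, $\operatorname{tr}\Sigma/M\to1$, and $\|\Sigma\|$ is bounded in $M$.

**(A3)** The returns are $y_k=\Sigma^{1/2}(B_{T_k}-B_{T_{k-1}})$, $k=1,\dots,N$. Here $B$ is a standard $M$-dimensional Brownian motion in a filtration $(\mathcal F_t)$, and $0=T_0<T_1<\cdots$ are stopping times with $w_k=T_k-T_{k-1}\in[1,K]$. The number $K\ge16$ is fixed.

Deterministic $w_k$ give the Gaussian model of [6], up to the unit of variance. By time change, (A3) covers $dX_t=\gamma_t\Sigma^{1/2}dW_t$ with adapted scalar $\gamma_t$, where $w_k$ is the integral of $\gamma_t^2$ over the $k$th interval. It also covers constant volatility observed at price-dependent times. We call the model *homogeneous* if the conditional law of $w_k$ given $\mathcal F_{T_{k-1}}$ is nonrandom and does not depend on $k$.

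The integrated covariance is $(\sum_kw_k)\Sigma$, so the GMVP is $v_*=\Sigma^{-1}\mathbf 1/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$. We assess a portfolio $v$, with $\mathbf 1^Tv=1$, by
$$R(v)=\frac{v^T\Sigma v}{\sigma_*^2},\qquad \sigma_*^2=v_*^T\Sigma v_* .$$
Let $\mathcal R(c,K)$ be the infimum of the numbers $r$ for which some rule $\hat v$ satisfies $P(R(\hat v)>r)\to0$ along every sequence of models obeying (A1)–(A3). Define $\mathcal R_{\rm h}(c,K)\le\mathcal R(c,K)$ in the same way for homogeneous models. The bound in (A2) is not prescribed, and in our examples it may depend on $K$. For deterministic $w_k$, TVARCV without shrinkage has ratio $1/(1-c)$ for every $K$.

**Notation.** We write $E_k$ for expectation given $\mathcal F_{T_{k-1}}$, and w.h.p. for "with probability tending to one". The symbols $O$ and $o$ refer to $N\to\infty$ with $c,K$ fixed. Constants $C$ depend only on a number $c_0<1$ with $c\le c_0$. The letter $\Lambda$ denotes a quantity of the form $Ce^{C\sqrt{\log K}}$, which grows more slowly than any power of $K$. Both may change from line to line.

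**Standard tools** [14, 15, 16]. The Burkholder–Davis–Gundy (BDG) inequalities state that $E\sup_{t\le w}|X_t|^p\asymp_pE\langle X\rangle_w^{p/2}$ for a continuous local martingale started at zero and $p>0$. For Brownian motion, bounded $w$ and $p>1$, the supremum may be replaced by $|X_w|^p$.

The singular values of a standard Gaussian $m\times n$ matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. The points at distance at least $t$ from a set of Gaussian measure at least $1/2$ have measure at most $e^{-t^2/2}$. The unit sphere of $\mathbb R^M$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^M$, and a $1/4$-net determines the norm of a symmetric matrix within a factor 2.

**Preliminary facts.** By Itô's formula and BDG, $\|y_k\|^2-w_k\operatorname{tr}\Sigma$ has fourth moment $O(M^2)$. A union bound gives
$$\max_k\left|\frac{\|y_k\|^2}{Mw_k}-1\right|=o_P(1).\tag{1}$$

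Choose $A\in\mathbb R^{M\times(M-1)}$ with $A^T\mathbf 1=0$ and $A^T\Sigma A=I$. Every portfolio can be written as
$$v=v_*+\sigma_*A\beta,\qquad\text{with}\qquad R(v)=1+\|\beta\|^2.\tag{2}$$
Put $x_k=A^Ty_k$ and $\varepsilon_k=v_*^Ty_k/\sigma_*$. The vectors $\xi_k=(x_k,\varepsilon_k)$ are increments of a standard Brownian motion, so $E_k\xi_k\xi_k^T=(E_kw_k)I$.

Finally, take a block of $n$ returns and a matrix $U$ with $m$ orthonormal columns that is known at the start of the block. Orthogonality of martingale differences gives, for $j=0,1$,
$$E\Big\|\frac1n\sum_kU^T\big(w_k^{-j}\xi_k\xi_k^T-E_k[w_k^{-j}\xi_k\xi_k^T]\big)U\Big\|_F^2=O(m^2/n).\tag{3}$$

## 3. TVARCV PERFORMANCE AND THE FEEDBACK EFFECT

Put $e=\mathbf 1/\sqrt M$. In the examples we rescale portfolios so that $e^Tv=1$, which leaves variance ratios unchanged.

Let prices be driven by $Z+aF$, where $Z$ is a standard $M$-dimensional Brownian motion and $F$ is an independent scalar one. Then $\Sigma=I+aa^T$. Let $w_k$ react only to the increments of $F$ in the current interval, by one fixed rule that is symmetric in sign. The model is homogeneous, and
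$$y_k/\sqrt{w_k}=z_k+\phi_ka.\tag{4}$$
The $z_k$ are independent standard Gaussian vectors, independent of the i.i.d. pairs $(w_k,\phi_k)$. Define
$$\iota=E\phi_k^2,\qquad \nu=\sqrt{c/\iota}.$$
Without feedback, $\iota=1$. Feedback can make it much smaller.

**Example 1.** Let $w$ be the first zero of $F$ after time 1, capped at $K$. The arcsine law gives $P(w>t)=\frac2\pi\arcsin t^{-1/2}\le t^{-1/2}$ for $1\le t<K$. Since $F_w=0$ unless $w=K$,
$$\iota=\frac{EF_w^2}{K}=\frac{Ew}{K}\le\frac2{\sqrt K},\qquad \nu^2\ge\frac{c\sqrt K}2.\tag{5}$$

**Example 2.** Nearly the same effect occurs with equally spaced observations and $\gamma_t^2\in\{1,K\}$. On an interval $[0,1]$, put $f_t=\int_0^t\gamma\,dF$, $J=\lceil\log_2K\rceil$ and $t_j=1-2^{-j}$. Start at the low level. At each of $t_1,\dots,t_J$, switch to the high level if the current level is low. Switch back when $f$ hits zero.

Let $\mathcal E_j$ be the event that a switch occurs at $t_j$ and $f$ has no later zero. Before such a switch, $f$ has run at low speed from a zero in $[t_{j-1},t_j]$. Hence $E[f_{t_j}^2;\text{switch at }t_j]\le2^{-j}$.

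Brownian motion started at $x$ and stopped at zero has second moment at most $x^2+2|x|\sqrt T$ at time $T$. Taking $T=K2^{-j}$ gives $E[f_1^2;\mathcal E_j]\le3\sqrt K\,2^{-j}$. On $\mathcal E_j$ we also have $w\ge K2^{-j}$. Outside these events, $f$ runs at low speed from a zero after $t_J$, which contributes at most $1/K$ to $\iota$. Therefore
$$\iota\le4\lceil\log_2K\rceil/\sqrt K.\tag{6}$$
This volatility is bounded above and below. After a rotation, it depends on only one coordinate of the driving Brownian motion. Condition (C.ii) of [5] permits such dependence.

Now consider the estimators
$$\hat\Sigma=\hat S+\rho I,\qquad \hat S=\frac1N\sum_{k=1}^N\psi(\|y_k\|^2/M)\,y_ky_k^T,\tag{7}$$
where $\psi$ is a fixed positive continuous function and $\rho\ge0$ may depend on the data in any way. Up to a scalar, $\psi(t)=1/t$ gives the estimator of [6], and $\psi=1$ gives shrinkage RCV.

**Theorem 1.** *(Limit of Reweighting and Shrinkage) Assume (A1). In model (4), take $a=\nu(e+b)$ for a unit vector $b\perp e$. Every plug-in portfolio $\hat v$ based on (7) satisfies $R(\hat v)\ge\nu^2/8$ w.h.p. In Example 1 this is at least $c\sqrt K/16$.*

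*Proof.* The matrix with columns (4) has norm $O(\sqrt N)$ w.h.p. Projecting its rows off $\phi=(\phi_k)$ shows that its Gram matrix dominates a Wishart matrix with $N-1$ degrees of freedom. Thus the spectrum of $\hat S$ lies w.h.p. in a fixed compact subset of $(0,\infty)$.

It follows that $\hat v$ is Lipschitz in $\rho/(1+\rho)$. By a finite grid argument, it suffices to treat a fixed $\rho$. By (1), we may also replace $\psi(\|y_k\|^2/M)$ by $\psi(w_k)$, changing $\hat v$ by $o_P(1)$.

Write $v=e+tb+r$ with $r\perp e,b$. Let $Z'$ have as columns the components $z_k'\in\mathbb R^{M-2}$ of $z_k$ orthogonal to $e,b$. Set
$$\Omega=\operatorname{diag}(w_k\psi(w_k)/N),\quad G=(Z'\Omega Z'^T+\rho I)^{-1},\quad Q=\Omega-\Omega Z'^TGZ'\Omega .$$
Minimizing $v^T\hat\Sigma v$ over $r$ leaves $g^TQg+\rho(1+t^2)$, where $g_k=e^Tz_k+t\,b^Tz_k+\nu(1+t)\phi_k$.

Condition on $Z'$ and all $w_k,|\phi_k|$. The variables $e^Tz_k$, $b^Tz_k$ and $\phi_k$ are then independent and centered, and $\|Q\|=O(1/N)$. A variance calculation shows that the remaining objective is
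$$(1+t^2)\big(\operatorname{tr}Q+\rho+o_P(1)\big)+\nu^2(1+t)^2\sum_kQ_{kk}\phi_k^2,\tag{8}$$
uniformly in $t$.

Let $q_k=z_k'^TG_{-k}z_k'$, where $G_{-k}$ omits sample $k$. Gaussian concentration and the rank-one update formula give $\max_k|q_k/\operatorname{tr}G-1|=o_P(1)$, with $\operatorname{tr}G\asymp M$. The same formula gives
$$Q_{kk}q_k=\Omega_{kk}z_k'^TGz_k'\le1,\qquad\sum_kQ_{kk}q_k=M-2-\rho\operatorname{tr}G .$$
Hence $\operatorname{tr}Q+\rho=(1+o_P(1))M/\operatorname{tr}G$, and $\sum_kQ_{kk}\phi_k^2\le(1+o_P(1))N\iota/\operatorname{tr}G$.

Since $\nu^2\iota=c$, expression (8) is asymptotically proportional to $1+t^2+\kappa(1+t)^2$ with $0\le\kappa\le1+o_P(1)$. Its minimizer satisfies $1+t\ge\frac12-o_P(1)$. Thus $\hat v^T\Sigma\hat v\ge1+\nu^2/4-o_P(1)$, whereas the portfolio $e-b$ has variance 2. ∎

The risk estimator of [6, eq. (13)] misses this loss. In our units it equals $(1+o_P(1))\hat v^T\hat S\hat v/(1-\zeta)^2$ with $\zeta\le M/N$. Since $\|\hat v\|\ge\|e\|$, optimality of $\hat v$ gives $\hat v^T\hat S\hat v\le e^T\hat Se\to1+c$. The reported variance therefore stays bounded in $K$, while the true variance in Example 1 grows at least like $\sqrt K$.

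## 4. UPPER AND LOWER BOUNDS FOR THE GMVP FRAMEWORK WITH FEEDBACK

### 4.1. Hedged TVARCV portfolio

We use normalized returns to find a starting portfolio, and unnormalized returns to correct it. Split the returns chronologically into blocks $I_1,I_2,I_3$, of sizes
$$n_1=\lfloor(N+M)/2\rfloor,\qquad n_3=\lceil\sqrt N\rceil,\qquad n_2=N-n_1-n_3 .$$

1. Compute $\hat\Sigma_1=\sum_{k\in I_1}y_ky_k^T/\|y_k\|^2$ and its GMVP $v_0$.
2. Compute $g=\sum_{k\in I_2}\operatorname{sgn}(v_0^Ty_k)\,y_k$ and the zero-cost hedge $d=\hat\Sigma_1^{-1}g-(\mathbf 1^T\hat\Sigma_1^{-1}g)\,v_0$.
3. Let $v_S$ be the tuned portfolio of [6], or any other portfolio, computed from $I_1\cup I_2$. Let $\hat v_{\rm H}$ minimize $\sum_{k\in I_3}(v^Ty_k)^2$ over the affine span of $v_0$, $v_0-d$ and $v_S$.

If $\hat\Sigma_1$ is singular, return $v_S$. The rule does not need to know $K$. The second step resembles an auxiliary-vector step in beamforming [17]. Estimating directions and their variances on separate samples is an idea also used in [8].

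### 4.2. Realized variance of the hedged portfolio

One hedge suffices because Brownian motion returns to zero on the line but not in the plane. As a result, feedback can shrink the normalized returns by a power of $K$ in at most one direction. The next two lemmas make this precise. Part (a) of the first uses classical stopping arguments in the style of [18].

**Lemma 1.** *Let $w\in[1,K]$ be a stopping time, and put $\tau=\sup_t\sqrt t\,P(w\ge t)\ge1$.*

*(a) Every standard scalar Brownian motion $X$ of the filtration satisfies*
$$\frac\tau2\le E|X_w|\le C\tau\log K,\qquad EX_w^2=Ew\le2\tau\sqrt K,$$
$$\frac1K\le E\frac{X_w^2}{w}\le C\min\{\sqrt\tau,\ \log\log K\}.$$

*(b) Every standard planar Brownian motion $Y$ satisfies $E[\|Y_w\|^2/w]\ge1/\Lambda$.*

*Proof.* (a) Let $\sigma$ be the exit time of $X$ from $(-\sqrt t,\sqrt t)$. Optional stopping gives
$$\sqrt t\,P(\sigma\le w)\le E|X_w|,\qquad tP(w\wedge\sigma\ge t)\le EX_{w\wedge\sigma}^2\le\sqrt t\,E|X_w| .$$
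The two events cover $\{w\ge t\}$, so $\tau\le2E|X_w|$. Integrating $P(w\ge t)\le\tau/\sqrt t$ gives $Ew\le2\tau\sqrt K$ and $E\sqrt w\le1+\frac\tau2\log K$. BDG then bounds $E|X_w|$.

Next, $E[X_w^2/w]\ge Ew/K\ge1/K$. By Cauchy–Schwarz on dyadic intervals,
$$E\frac{X_w^2}{w}\le\sum_{j\ge0}\Big\|2^{-j}\sup_{t\le2^{j+1}}X_t^2\Big\|_{L^2}P(w\ge2^j)^{1/2}\le C\sqrt\tau .$$
The reflection principle on the same intervals gives
$$E\exp\Big(\frac18\sup_{1\le t\le K}\frac{X_t^2}t\Big)\le C\log K.\tag{9}$$
Jensen's inequality yields the remaining bound.

(b) Put $q=e^{\sqrt{\log K}}$ and $J=\lceil\sqrt{\log K}\rceil$. On the event $1\le\|Y_1\|\le2$, define $r_j=q^j\|Y_1\|$. From radius $r_j$, the process reaches $r_{j+1}$ before $r_{j-1}$ with probability $1/2$, because $\log\|Y\|$ is a local martingale. The mean exit time is at most $r_{j+1}^2/2$. So with probability at least $1/4$ it exits outward within time $2r_{j+1}^2$.

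After $J$ successive such exits, $\|Y\|\ge K$. By Doob's inequality it then stays above $K/2$ for a further time $K$ with probability at least $1-8/K\ge1/2$.

During step $j$ we have $t\le4r_{j+1}^2$ and $\|Y_t\|\ge r_{j-1}$. Hence $\|Y_t\|^2/t\ge q^{-4}/4$ throughout $[1,K]$ with probability at least $4^{-J}/C$. ∎

We apply Lemma 1 conditionally on $\mathcal F_{T_{k-1}}$, and write $\tau_k$ for the conditional value of $\tau$.

**Lemma 2.** *Assume (A1) and (A3). Let $S=n_1^{-1}\sum_{k\in I_1}x_kx_k^T/w_k$ have eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Then w.h.p.*
$$\lambda_1>0,\qquad\lambda_2\ge1/\Lambda,\qquad\sum_{i\ge2}\lambda_i^{-2}\le CM .$$
*The same holds with $\xi_k$ in place of $x_k$.*

*Proof.* We treat $x_k$, since the other case is identical. Continue the Brownian path of each interval beyond $w_k$ by a fresh independent Brownian motion. This produces independent standard Brownian motions $\tilde B_k$ with $x_k=\tilde B_k(w_k)$. By (9), a fixed unit vector $u$ satisfies
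$$P(u^TSu>s)\le(C\log K)^{n_1}e^{-n_1s/8}.$$
A $1/4$-net gives $\|S\|\le C\log\log K$ w.h.p.

Write $S=S_a+S_b$, where $S_a$ contains the first $n_a=\lfloor(n_1+M)/2\rfloor$ terms. Put $m=\lceil N^{1/3}\rceil$. We claim that
$$\lambda_m(S_a)\ge1/C\quad\text{w.h.p.}\tag{10}$$

Round each $w_k$ down to a point $t_k$ of the grid $1+N^{-2}\mathbb Z$. W.h.p. every coordinate of every $\tilde B_k$ is at most $N^{1/4}$ in absolute value on $[0,K]$, and oscillates by at most $N^{-3/4}$ on each grid cell. Rounding therefore changes the matrix with columns $\tilde B_k(w_k)/\sqrt{w_k}$, $k\le n_a$, by $o(\sqrt N)$ in Frobenius norm.

For each deterministic choice of $(t_k)$, the rounded matrix is standard Gaussian. For some $\kappa=\kappa(c_0)>0$, the matrices with least singular value at least $2\kappa\sqrt N$ have Gaussian measure at least $1/2$. A matrix with $m$ singular values below $\kappa\sqrt N$ is at Frobenius distance at least $\kappa\sqrt{mN}$ from that set. Such matrices have measure at most $e^{-\kappa^2mN/2}$. There are only $e^{O(N\log N)}$ choices of $(t_k)$, so a union bound proves (10).

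Let $\mathcal U$ be the span of the lowest $m$ eigenvectors of $S_a$. It is known at time $T_{n_a}$. By (3), the compression of $S_b$ to $\mathcal U$ is within $o_P(1)$ of the corresponding sum of conditional means. By Lemma 1, that sum has least eigenvalue at least $1/(CK)$, and trace at least $1/\Lambda$ on every plane. So w.h.p. the compression is positive definite, with second eigenvalue at least $1/\Lambda$.

For $x=x_{\mathcal U}+x_\perp$, (10) gives $\|x_\perp\|^2\le Cx^TS_ax$. Consequently
$$x_{\mathcal U}^TS_bx_{\mathcal U}+\|x_\perp\|^2\le2x^TS_bx+(1+2\|S\|)\|x_\perp\|^2\le\Lambda\,x^TSx .$$
The min–max principle gives the first two claims. The third follows from them and (10), since $m\Lambda^2=o(M)$. ∎

**Theorem 2.** *(Risk of the Hedged Portfolio) Under (A1)–(A3), w.h.p.*
$$R(\hat v_{\rm H})\le C\sqrt c\,K^{1/4}\log\log K+Ce^{C\sqrt{\log K}}.\tag{11}$$
*For homogeneous models the factor $\log\log K$ can be omitted. In both cases $R(\hat v_{\rm H})\le(1+o_P(1))R(v_S)$.*

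*Proof.* **First block.** By Lemma 2, $\hat\Sigma_1$ is invertible w.h.p. Put
$$S'=\frac M{n_1}A^T\hat\Sigma_1A,\qquad L=\frac M{n_1}\sum_{k\in I_1}\frac{\varepsilon_k^2}{\|y_k\|^2}.$$
By (1), the conclusions of Lemma 2 hold for $S'$. Let $\lambda$ be its least eigenvalue and $u$ a corresponding unit eigenvector. By (1), (3) and Lemma 1(a), w.h.p.
$$L\le C\log\log K,\qquad\text{and}\qquad L\le C\sqrt\tau\ \text{ in the homogeneous case},\tag{12}$$
where $\tau$ is the common value of the $\tau_k$. We work on these events, which are determined at time $T_{n_1}$.

Let $\beta_0$ represent $v_0$ as in (2). It is the coefficient of a weighted least squares fit of $-\varepsilon_k$ on $x_k$, so $\beta_0^TS'\beta_0\le L$. Write $\beta_0=\alpha u+r$ with $r\perp u$, choosing the sign of $u$ so that $\alpha\ge0$. Then
$$\alpha^2\le L/\lambda,\qquad\|r\|^2\le\Lambda.\tag{13}$$

**Second block.** Put $q=(\beta_0,1)/\sqrt{1+\|\beta_0\|^2}$, and decompose
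$$G:=\frac1{n_2}\sum_{k\in I_2}\operatorname{sgn}(q^T\xi_k)\xi_k=\mu q+h+\Delta .$$
Here $\mu q+h$, with $h\perp q$, is the average of the conditional means. The term $\Delta=n_2^{-1}\sum_k\zeta_k$ is the average of the martingale differences.

Let $\bar\tau$ be the average of $\tau_k$ over $I_2$. Since $\mu$ is the average of $E_k|q^T\xi_k|$, Lemma 1(a) gives
$$\mu\ge\bar\tau/2\ge1/2,\qquad\|h\|\le H\mu,\qquad E_k\zeta_k\zeta_k^T\preceq2\tau_k\sqrt K\,I,\tag{14}$$
where $H=C\log K\ge1$. Identify $u$ with $(u,0)$. Then $u^T\Delta=o_P(1)$.

Let $D$ be the linear map that drops the last coordinate, projects off $u$, and applies $S'^{-1}$. By Lemma 2, $\|D\|\le\Lambda$ and $\|D\|_F^2\le CM$. Expand
$$\|D\Delta\|^2=\frac1{n_2^2}\sum_k\|D\zeta_k\|^2+\frac2{n_2^2}\sum_k\zeta_k^TD^TD\sum_{j<k}\zeta_j .$$
The second term is a martingale with variance $O(M/n_2^2)$. Replacing each summand of the first term by its conditional mean causes a mean square error $O(M^2/n_2^3)$. Thus (14) gives
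$$\|D\Delta\|^2\le2\bar\tau\sqrt K\,\|D\|_F^2/n_2+o_P(1),$$
and w.h.p.
$$V:=\|DG\|^2/\mu^2\le\Lambda+Cc\sqrt K/\mu.\tag{15}$$

**A good hedge ratio exists.** If $\alpha^2\le16H^2(1+\|r\|^2)$, then $R(v_0)\le\Lambda$ and no hedge is needed.

Otherwise $1-(u^Tq)^2\le1/(16H^2)$. This gives $u^Tq\ge0.96$ and, because $h\perp q$, also $|u^Th|\le\mu/4$. Hence $u^TG\ge\mu/2$ outside an event of vanishing probability.

In the coordinates (2), the hedge $d$ is proportional to $\lambda^{-1}(u^TG)u+DG$. The multiple that cancels $\alpha u$ leaves the coefficient
$$r-\frac{\alpha\lambda}{u^TG}\,DG .$$
By (13), its squared norm is at most $\Lambda+8L\lambda V$. Leaving $v_0$ unhedged gives at most $\Lambda+L/\lambda$. The minimum of two positive numbers is at most their geometric mean, so in either case
$$\min_tR(v_0-td)\le\Lambda+L\sqrt{8V}\le\Lambda+\frac{CL}{\sqrt\mu}\sqrt c\,K^{1/4}.$$
By (12) and (14), $L/\sqrt\mu\le C\log\log K$. In the homogeneous case, $L/\sqrt\mu\le C$.

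**Third block.** The linear span of $v_0,d,v_S$ has dimension at most three and is known before $I_3$. By (3), uniformly on this span,
$$\frac1{n_3}\sum_{k\in I_3}(v^Ty_k)^2=(\bar w+o_P(1))\,v^T\Sigma v,$$
where $\bar w\ge1$ is the average of $E_kw_k$. So $\hat v_{\rm H}$ is optimal in the affine span up to a factor $1+o_P(1)$. ∎

### 4.3. Lower bound for every portfolio rule

**Theorem 3.** *(Minimax Lower Bound) Assume (A1), and fix the feedback rule in model (4). For every portfolio rule, even one that is told all $w_k$ and $\phi_k$, and every $\epsilon>0$, there is a deterministic sequence of vectors $a$ of bounded norm such that w.h.p.*
$$R(\hat v)\ge\frac{(1+\nu)^2}{1+2\nu}-\epsilon .$$
*In particular, $\mathcal R_{\rm h}(c,K)\ge\sqrt{c/8}\;K^{1/4}$.*

*Proof.* Take $a=\sqrt\theta\,e+b$, with $b\sim N(0,(\nu/M)I)$ on $e^\perp$. A portfolio $e+x$, $x\perp e$, has variance $1+\|x\|^2+(\sqrt\theta+b^Tx)^2$. The minimum is $1+\theta/(1+\|b\|^2)$, and $\|b\|^2\to\nu$.

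Given all $w_k$ and $\phi_k$, (4) is a Gaussian linear model for $b$. The posterior is $N(\bar b,s^2I)$, where $s^{-2}=M/\nu+\sum_k\phi_k^2$. Given the $\phi_k$, the vector $\bar b$ is centered Gaussian with covariance $(\nu/M-s^2)I$. Since $M^{-1}\sum_k\phi_k^2\to\nu^{-2}$,
$$\|\bar b\|^2\to\nu-\frac1{\nu^{-1}+\nu^{-2}}=\frac\nu{1+\nu}$$
in probability.

For any $x$ chosen from the data, $(b-\bar b)^Tx$ is conditionally $N(0,s^2\|x\|^2)$, and $s\to0$. Hence $|b^Tx|\le(\|\bar b\|+o_P(1))\|x\|$. Minimizing over $\|x\|$ gives
$$R(\hat v)\ge\frac{1+\theta(1+\nu)/(1+2\nu)}{1+\theta/(1+\nu)}-o_P(1).$$
Choose $\theta$ large. Averaging over $b$ yields a deterministic sequence with $\|b\|^2\le\nu+1$ for which the stated bound holds w.h.p. The last claim follows from $(1+\nu)^2/(1+2\nu)>\nu/2$ and (5). ∎

Theorems 2 and 3 give the main result. For each fixed $c\in(0,1)$, as $K\to\infty$,
$$\boxed{\ \mathcal R_{\rm h}(c,K)\asymp K^{1/4},\qquad K^{1/4}\lesssim\mathcal R(c,K)\lesssim K^{1/4}\log\log K.\ }$$
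By (6), the exponent is still $1/4$ if we require equally spaced observations and $1\le\gamma_t^2\le K$. We have not determined the leading constant, or whether the factor $\log\log K$ is needed.

## 5. SAMPLE SIZE REQUIREMENTS

We now ask how many samples per asset overcome the feedback.

**Theorem 4.** *(Two Sample Size Thresholds)*

*(a) There is an absolute constant $C$ such that, if $cK\log^2K\le1/C$,*
$$1+cK/C\le\mathcal R_{\rm h}(c,K)\le\mathcal R(c,K)\le1+CcK .$$
*The RCV portfolio without shrinkage attains the upper bound.*

*(b) Let $K=c^{-\eta}$ with $\eta>0$ fixed, and let $c\to0$. Both minimax ratios tend to 1 if $\eta<1$. They eventually lie in a compact subset of $(1,\infty)$ if $1<\eta<2$. They equal $c^{1/2-\eta/4}$, up to constants and a factor $\log\log K$, if $\eta>2$.*

So, at the level of exponents, a bounded ratio needs $N\approx M\sqrt K$, and a ratio near one needs $N\approx MK$. Without feedback, neither requirement involves $K$.

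The lower bounds use a stopping rule under which most returns look exactly Gaussian with the wrong variance. It is an explicit embedding in the spirit of Rost [19].

**Lemma 3.** *Let $(\pi_j)$ be a probability law on $1=t_0<\dots<t_J=K$, with $\pi_J>0$. Put $s_j=\sum_{i>j}\pi_i$ and $m_j=\sum_{i\le j}t_i\pi_i$. Suppose that $0<\delta\le1/2$, that $t_js_j\ge\delta m_j$ for all $j<J$, and that*
$$\mathcal D:=2\delta^2\Big(\pi_J+\frac{m_{J-1}^2}{K^2\pi_J}\Big)\le\frac c8 .$$
*Then $\mathcal R_{\rm h}(c,K)\ge1+\delta^2/20$.*

*Proof.* Let $\varphi_t$ be the $N(0,t)$ density. For $u\le t$ we have $\varphi_{t-\delta u}/\varphi_t\le1+\delta u/t$. Thus, for $j<J$,
$$p_j:=\varphi_{t_j}-\sum_{i\le j}\pi_i\varphi_{t_j-\delta t_i}\ge(s_j-\delta m_j/t_j)\varphi_{t_j}\ge0 .$$
Stop a scalar Brownian motion $X$ at $t_j$ with probability
$$\frac{\pi_j\varphi_{(1-\delta)t_j}}{p_j+\pi_j\varphi_{(1-\delta)t_j}}(X_{t_j}),$$
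and stop all remaining paths at $K$. By induction, the paths surviving $t_j$ have subdensity $p_j$. So the stopping time $w$ has law $\pi$, and $X_w$ is exactly $N(0,(1-\delta)t_j)$ given $w=t_j<K$.

Given $w=K$, the density $p$ of $X_w$ satisfies
$$\frac p{\varphi_K}-1=\frac1{\pi_J}\sum_{i<J}\pi_i\Big(1-\frac{\varphi_{K-\delta t_i}}{\varphi_K}\Big).$$
For $0\le x\le1/2$, the chi-square divergence of $\varphi_{1-x}$ from $\varphi_1$ is $(1-x^2)^{-1/2}-1\le x^2$. Hence $\chi:=\|p/\varphi_K-1\|_{L^2(\varphi_K)}\le\delta m_{J-1}/(K\pi_J)$. By Cauchy–Schwarz, the second moment of $p$ is at most $K(1+\sqrt2\chi)$. Therefore
$$\mathrm{KL}(p\,\|\,\varphi_{(1-\delta)K})\le\chi^2+\tfrac12\log(1-\delta)+\frac{\delta(1+\sqrt2\chi)}{2(1-\delta)}\le2(\chi^2+\delta^2).$$

Now take $\Sigma=I+\theta aa^T$, where $\theta=\delta/(1-\delta)\le1$, $a=(e+b)/\sqrt2$, and $b$ is uniform on the unit sphere of $e^\perp$. Apply the stopping rule to $a^TB$ afresh in each interval. The law of $(w_k,y_k)$ has divergence at most $\mathcal D$ from that of $(w_k,\sqrt{w_k}z_k)$, with $z_k$ independent standard Gaussian. The latter law does not depend on $b$.

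For a rule $\hat v=e+x$, let $\mathcal E$ be the event $(b^Tx)^2>\|x\|^2/2$. Under the reference law $Q$, the spherical cap bound gives $Q(\mathcal E)\le2e^{-(M-1)/4}$. Fano's inequality gives
$$P(\mathcal E)\le\frac{N\mathcal D+\log2}{\log(1/Q(\mathcal E))}\le\frac12+o(1).$$
Outside $\mathcal E$, the variance of $\hat v$ is at least $1+\frac{\theta/2}{1+\theta/4}$, while the minimum variance is $1+\frac{\theta/2}{1+\theta/2}$. Their ratio is at least $1+\theta^2/20$. Averaging over $b$ completes the proof. ∎

*Proof of Theorem 4.* **Lower bounds.** Take $J=\lceil\log_2K\rceil$ and $t_j=K^{j/J}$. Consecutive grid points have ratio between $2^{4/5}$ and 2.

For (a), set $s_j=1/(4Jt_j)+1/K$ for $j<J$. Then $m_j\le2$ for $j<J$, and $\pi_J\in[1/K,2/K]$. Thus $\mathcal D\le12\delta^2/K$, and the conditions $t_js_j\ge\delta m_j$ hold if $\delta\le1/(8J)$. Lemma 3 applies with $\delta^2=cK/96$.

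For $\eta>1$, set $s_j=\frac12t_j^{-1/\eta}$ for $j<J$. A geometric sum gives $m_j\le C_\eta t_j^{1-1/\eta}$, and $\pi_J\in[c/2,c]$. Hence $\mathcal D\le C_\eta\delta^2c$. Lemma 3 applies with a $\delta>0$ depending only on $\eta$.

**Upper bound in (a).** For $|\lambda|\le1/(4K)$ and a scalar Brownian motion $X$, the process
$$(1+2\lambda t)^{-1/2}\exp\{\lambda X_t^2/(1+2\lambda t)\}$$
is a positive local martingale on $[0,K]$. Multiply its stopped values over the intervals, with $\lambda=\pm\epsilon/K$ and $0<\epsilon\le1/4$. Put $W=\sum_kw_k\ge N$. For a fixed unit vector $u$, Markov's inequality gives, with probability at least $1-2e^{-3M}$,
$$(1-2\epsilon)\Big(W-\frac{3KM}\epsilon\Big)\le\sum_k(u^T\xi_k)^2\le(1+2\epsilon)\Big(W+\frac{3KM}\epsilon\Big).\tag{16}$$
Take $\epsilon=\sqrt{cK}$ and a $1/4$-net. Then $\|W^{-1}\sum_k\xi_k\xi_k^T-I\|\le C\sqrt{cK}$ w.h.p. The RCV portfolio has $\beta=-(\sum x_kx_k^T)^{-1}\sum x_k\varepsilon_k$, so $\|\beta\|^2\le CcK$. This proves (a), and hence the case $\eta<1$.

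**Upper bound for $1<\eta<2$.** Constants here may depend on $\eta$. Fix $p\in(1,2/\eta)$, and let $\hat v$ minimize $\sum_k|v^Ty_k|^p$ over portfolios. Put $W_p=\sum_kE_kw_k^{p/2}\ge N$. For a unit vector $u$, BDG gives
$$E_k|u^T\xi_k|^p\asymp E_kw_k^{p/2},\qquad E_k|u^T\xi_k|^{2p}\le CK^{p/2}E_kw_k^{p/2}.$$
Apply $e^{-x}\le1-x+x^2/2$ with $x=|u^T\xi_k|^p/(CK^{p/2})$, multiply over $k$, and use Markov's inequality. With probability at least $1-e^{-s}$,
$$\sum_k|u^T\xi_k|^p\ge W_p/C-CK^{p/2}s .$$
Take $s=2M\log(3K)$ and a $1/K$-net. Since $cK^{p/2}\log K\to0$, for small $c$ the sum is w.h.p. at least $W_p/C$ throughout the net.

By (16) with $\epsilon=1/4$, the map $u\mapsto(\sum_k|u^T\xi_k|^p)^{1/p}$ is w.h.p. Lipschitz with constant $CN^{1/p}\sqrt K$. For small $c$, the lower bound therefore extends to all unit vectors. The martingale law of large numbers gives $\sum_k|\varepsilon_k|^p\le CW_p$ w.h.p. Comparing the objective at $\hat v$ and at $v_*$ yields $R(\hat v)^{p/2}\le C$.

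The case $\eta>2$ follows from Theorems 2 and 3. ∎
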